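\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\1{{\bf 1}}
\def\I{{\bf I}}
\def\P{{\mathbb{P}}}
\def\Q{{\mathbb{Q}}}
\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{A Symmetry Proof of Information-theoretic Limits\\ for Community Detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proofs of the lower bounds of Ke and Honorio for label recovery in seven network models. Their theorems state that every algorithm errs with probability at least $1/2$ when a signal parameter is small. We prove all of them in a few lines, with no condition on the parameters, from the fact that negating every label preserves the distribution of the graph. We also consider recovery up to a global sign, which this symmetry does not obstruct. For the Stochastic Block Model, a short Cauchy--Schwarz argument shows that the original condition forces an error probability of at least $\max\{1/2,\,1-2^{-n/4}\}$ on $n$ nodes, even up to sign. For the Latent Space Model, the original statement holds up to sign when $n$ is large. Both extensions pass to the dynamic models.
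\end{abstract}

\section{Introduction}
Random graph models are a standard way to describe social and biological interactions \cite{goldenberg}. In community detection, each node of such a graph carries a hidden label, and a learner tries to infer the labels from the edges. A basic question is when no algorithm can get all of them right \cite{abbe,abh,chenxu}.

Ke and Honorio \cite{kh} studied this question for seven models with two communities. In each model the true labeling $Y^\ast$ is uniform on $\{+1,-1\}^n$, and their result is that every estimate $\hat Y$ satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$ under the condition listed in Table \ref{table}. Following Chen and Xu \cite{chenxu}, they apply Fano's inequality, bound the mutual information by pairwise Kullback--Leibler divergences, and estimate these edge by edge. Depending on the model, the last step uses a Gaussian moment generating function, a chain rule, or bounds on attachment weights.

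In this paper we replace all of these steps by one remark. In each model, the labelings $Y$ and $-Y$ generate the same random graph. An algorithm is therefore as likely to output $-Y^\ast$ as to output $Y^\ast$, and it cannot do both.

The symmetry itself is well known. It is the reason why recovery is usually defined up to a relabeling of the communities \cite[Section 2.3]{abbe}, and Polyanskiy and Wu use it to show that a single label is independent of the observations \cite[Section 2]{pw}. Our contribution is to point out that it proves every theorem of \cite{kh} as stated, for every $n$, and that the conditions can be deleted. We are not aware of an earlier record of this.

The shortness of this proof comes from counting $\hat Y=-Y^\ast$ as an error, as \cite{kh} does. So we also show what the original conditions give when that output is accepted. For the Stochastic Block Model, the statement remains true with the same constants, and the proof is again a few lines with no information theory (Proposition \ref{prop:sbm}). For the Latent Space Model a longer argument is needed, and it reaches the constant $1/2$ only for large $n$ (Proposition \ref{prop:lsm}). These two propositions go beyond the claims of \cite{kh}, and the proofs of the theorems do not use them.

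Table \ref{table} compares the results. Theorems 1--6 and Corollary 1 carry the same numbers as in \cite{kh}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\caption{Conditions for an error probability of at least $1/2$. The last column shows when we prove that the condition of \cite{kh} also suffices for recovery up to sign.}
\label{table}
\begin{tabular}{|c|c|c|c|c|}
\hline
Model & Condition in \cite{kh} & Condition here & Result & Up to sign\\ \hline
SBM & $\frac{(p-q)^2}{q(1-q)}\leq\frac{2\log 2}{n}-\frac{4\log 2}{n^2}$ & none & Thm.~\ref{thm1} & all $n$\\ \hline
ERGM & $2(\cosh\beta-1)\leq\frac{2\log 2}{n}-\frac{4\log 2}{n^2}$ & none & Cor.~\ref{cor1} & all $n$\\ \hline
LSM & $(4\sigma^2+1)^{-1-d/2}\|\mu\|^2\leq\frac{\log 2}{2n}-\frac{\log 2}{n^2}$ & none & Thm.~\ref{thm2} & $n\geq 10^5$\\ \hline
DSBM & $\frac{(p-q)^2}{q(1-q)}\leq\frac{(n-2)\log 2}{n^2-n}$ & none & Thm.~\ref{thm3} & all $n$\\ \hline
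DLSM & $(4\sigma^2+1)^{-1-d/2}\|\mu\|^2\leq\frac{(n-2)\log 2}{4(n^2-n)}$ & none & Thm.~\ref{thm4} & $n\geq 10^5$\\ \hline
DPAM & $\frac{s+1}{8m}\leq 2^{(n-2)/(n^2-n)}/n^2$ & none & Thm.~\ref{thm5} & vacuous for $n\geq 9$\\ \hline
DSWM & $\frac{(s+1)^2}{mp(1-p)}\leq 2^{2(n-2)/n^2}/n$ & none & Thm.~\ref{thm6} & vacuous\\ \hline
\end{tabular}
\end{table}

\section{Static Network Models}
This section treats the three models in which the edges are generated simultaneously. We first fix notation for the whole paper.

The labeling $Y^\ast=(y_1^\ast,\dots,y_n^\ast)$ is uniform on $\{+1,-1\}^n$. A model specifies the distribution $P(A\mid Y)$ of the adjacency matrix $A$ given $Y^\ast=Y=(y_1,\dots,y_n)$. An \emph{estimator} is the output $\hat Y\in\{+1,-1\}^n$ of any algorithm, possibly randomized, that sees only $A$ and the model parameters. In other words, $Y^\ast\to A\to\hat Y$ is a Markov chain. We write $\hat Y\neq\pm Y^\ast$ for $\hat Y\notin\{Y^\ast,-Y^\ast\}$. Logarithms are natural, and $\R^d$ has the Euclidean norm.

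\begin{lemma}\label{lem:flip}
If $P(A\mid Y)=P(A\mid -Y)$ for all $A$ and $Y$, then every estimator satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$.
\end{lemma}

\subsection{Stochastic Block Model}
Recovery up to sign is well understood in the Stochastic Block Model (SBM). For communities of equal size, Chen and Xu \cite{chenxu} give the limit up to constant factors, and the sharp asymptotic threshold is due to \cite{abh,mns2}. These results include a factor $\log n$ that is absent from Table \ref{table}. Our interest here is in short proofs that are valid for every $n$.

\begin{definition}[Stochastic Block Model]
Fix $0<q<p<1$. Given $Y$, the pairs $i<j$ are joined independently, with probability $p$ when $y_iy_j=1$ and probability $q$ when $y_iy_j=-1$.
\end{definition}

\begin{theorem}\label{thm1}
For all $n,p,q$, every estimator in the SBM satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$.
\end{theorem}

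Without a condition, $1/2$ is the best possible constant. Indeed, for fixed $n$, as $p\to1$ and $q\to0$, the connected components reveal $Y^\ast$ up to sign with probability tending to one. Under the condition of \cite{kh}, more is true.

\begin{proposition}\label{prop:sbm}
Suppose that
\begin{equation}\label{cond:sbm}
\frac{(p-q)^2}{q(1-q)}\leq\frac{2\log 2}{n}-\frac{4\log 2}{n^2}.
\end{equation}
Then every estimator in the SBM satisfies $\P(\hat Y\neq\pm Y^\ast)\geq\max\{1/2,\,1-2^{-n/4}\}$.
\end{proposition}

The proof is a direct instance of the $\chi^2$ method for testing many hypotheses; see \cite[Theorem 2.6]{tsybakov} and \cite{guntuboyina,vj}. As in \cite{mns1}, the reference distribution is the Erd\H{o}s--R\'enyi graph of density $(p+q)/2$. With this choice every pair of nodes contributes the same factor, whatever its labels are.

\subsection{Exponential Random Graph Model}
The Exponential Random Graph Model (ERGM) of \cite{kh} has one potential term for each edge.

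\begin{definition}[Exponential Random Graph Model]
Fix $\beta>0$. Given $Y$, the probability of an undirected graph $A$ is proportional to $\exp(\beta\sum_{i<j}A_{ij}y_iy_j)$.
\end{definition}

\begin{corollary}\label{cor1}
For all $n,\beta$, every estimator in the ERGM satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$. Proposition \ref{prop:sbm} also holds for the ERGM, with $2(\cosh\beta-1)$ as the left side of \eqref{cond:sbm}.
\end{corollary}

\subsection{Latent Space Model}
Latent space models go back to Hoff, Raftery and Handcock \cite{hoff}. In the version (LSM) used in \cite{kh}, the labels determine the means of hidden Gaussian positions.

\begin{definition}[Latent Space Model]
Fix $d\geq1$, a nonzero $\mu\in\R^d$ and $\sigma>0$. Given $Y$, draw independent unobserved points $z_i\sim N_d(y_i\mu,\sigma^2\I)$. Given these points, the pairs $i<j$ are joined independently with probability $\exp(-\|z_i-z_j\|^2)$.
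\end{definition}

\begin{theorem}\label{thm2}
For all $n,d,\mu,\sigma$, every estimator in the LSM satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$.
\end{theorem}

Edges that share a node are dependent given the labels, as noted in \cite{kh2}. The edge-by-edge divergence bound in \cite{kh} does not address this dependence. It has no effect on Lemma \ref{lem:flip}, but it must be handled for recovery up to sign.

\begin{proposition}\label{prop:lsm}
Suppose that
\begin{equation}\label{cond:lsm}
(4\sigma^2+1)^{-1-d/2}\|\mu\|^2\leq\frac{\log 2}{2n}-\frac{\log 2}{n^2}.
\end{equation}
Then every estimator in the LSM satisfies $\P(\hat Y\neq\pm Y^\ast)\geq 0.15$. If also $n\geq10^5$, then $\P(\hat Y\neq\pm Y^\ast)\geq 1/2$.
\end{proposition}

The proof negates only some of the labels. It combines the maximal mirror coupling of two Gaussians \cite{hs} with an auxiliary graph of informative pairs, in the spirit of information percolation \cite{ab,pw}. Negating one component of a disconnected graph is also a standard device in geometric block models \cite{akl,gj}.

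\section{Dynamic Network Models}
In this section the probability of an edge may depend on earlier edges. We show that these models need no separate analysis, because a learner can simulate them.

\begin{definition}[Dynamic version of the SBM or LSM]\label{def:dyn}
Order the pairs $i<j$ lexicographically. For each pair fix a set $\tau_{ij}$ of earlier pairs, and fix functions $f_k:\{0,1\}^k\to(0,1]$. Draw the labels, and the latent points if there are any, as in the static model. Then generate the edges in order. Given everything drawn so far, the probability that $A_{ij}=1$ is its static probability multiplied by $f_{|\tau_{ij}|}(A_{\tau_{ij}})$, where $A_{\tau_{ij}}$ lists the entries indexed by $\tau_{ij}$.
\end{definition}

\begin{lemma}\label{lem:thin}
For every estimator in a dynamic model, there is an estimator in the corresponding static model with the same joint distribution of $(Y^\ast,\hat Y)$.
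\end{lemma}

\subsection{Dynamic Stochastic Block Model}
The Dynamic Stochastic Block Model (DSBM) is Definition \ref{def:dyn} applied to the SBM.

\begin{theorem}\label{thm3}
For all parameters, every estimator in the DSBM satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$. Proposition \ref{prop:sbm} also holds for the DSBM.
\end{theorem}

\subsection{Dynamic Latent Space Model}
The Dynamic Latent Space Model (DLSM) is Definition \ref{def:dyn} applied to the LSM.

\begin{theorem}\label{thm4}
For all parameters, every estimator in the DLSM satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$. Proposition \ref{prop:lsm} also holds for the DLSM.
\end{theorem}

Since $n^2-n\geq n^2/2$ for $n\geq2$, the two dynamic conditions in Table \ref{table} imply \eqref{cond:sbm} and \eqref{cond:lsm}, respectively.

\section{Directed Network Models}
In the last two models, nodes arrive one at a time and prefer to connect with their own community. Fix an integer $0<m<n$ and a homophily parameter $s>0$. The first $m$ nodes have no incoming edges. Each later node $i$ receives a probability vector $(w_{ji})_{j<i}$. A fixed rule, which sees only this vector and $m$, turns it into a probability vector $(\tilde w_{ji})_{j<i}$ with entries at most $1/m$. The edges $j\to i$ are then drawn independently with probabilities $m\tilde w_{ji}$. Ke and Honorio use one particular rule \cite[Algorithm 1]{kh}. Our results hold for any rule.

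\subsection{Directed Preferential Attachment Model}
This model (DPAM) adds labels to the construction of Barab\'asi and Albert \cite{ba}.

\begin{definition}[Directed Preferential Attachment Model]
In the scheme above, take $w_{ji}$ proportional to $(1+\sum_{k<i}A_{jk})(1+s\1[y_i=y_j])$.
\end{definition}

\begin{theorem}\label{thm5}
For all $n,m,s$, every estimator in the DPAM satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$.
\end{theorem}

Since $(n-2)/(n^2-n)\leq1/6$ for integers $n\geq2$, the DPAM condition in Table \ref{table} forces $m>n^2/9$. It can therefore hold only when $n\leq8$.

\subsection{Directed Small-world Model}
This model (DSWM) is a labeled relative of the construction of Watts and Strogatz \cite{ws}.

\begin{definition}[Directed Small-world Model]
Fix $0<p<1$. In the scheme above, give total weight $p$ to the $m$ nodes just before $i$, and total weight $1-p$ to the other earlier nodes. Within each group, take $w_{ji}$ proportional to $1+s\1[y_i=y_j]$. (For $i=m+1$ the second group is empty, and necessarily $\tilde w_{ji}=1/m$.)
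\end{definition}

\begin{theorem}\label{thm6}
For all $n,m,s,p$, every estimator in the DSWM satisfies $\P(\hat Y\neq Y^\ast)\geq 1/2$.
\end{theorem}

The DSWM condition in Table \ref{table} never holds: its left side exceeds $4/n$, and its right side is at most $2/n$.

\section{Concluding Remarks}
All seven lower bounds of \cite{kh} follow from the symmetry between the two communities. Conditions on the parameters become relevant when one asks for an error probability above $1/2$, or for recovery up to sign. We leave two questions about the latter problem open. The first is whether the constant $1/2$ in Proposition \ref{prop:lsm} holds for every $n$. The second is how the limits for the two directed models depend on $m$ and $s$.

\appendix
\section{Static Network Models}

\subsection{Proof of Lemma \ref{lem:flip}}
\begin{proof}
Since $Y^\ast$ is uniform, the hypothesis says that $(Y^\ast,A)$ and $(-Y^\ast,A)$ have the same distribution. The estimator sees only $A$, so $\P(\hat Y=Y^\ast)=\P(\hat Y=-Y^\ast)$. These two events are disjoint, so each has probability at most $1/2$.
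\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
The labels enter $P(A\mid Y)$ only through the products $y_iy_j$, which are the same for $Y$ and $-Y$. Apply Lemma \ref{lem:flip}.
\end{proof}

\subsection{Proof of Corollary \ref{cor1}}
\begin{proof}
The weight of $A$ factors over pairs, so the ERGM is the SBM with $p=e^\beta/(1+e^\beta)$ and $q=1/(1+e^\beta)$. For these values, the left side of \eqref{cond:sbm} is $(e^\beta-1)^2/e^\beta=2(\cosh\beta-1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
If $(z_i)$ has the latent distribution for $Y$, then $(-z_i)$ has the latent distribution for $-Y$. The two configurations have the same pairwise distances, so $P(A\mid Y)=P(A\mid -Y)$. Apply Lemma \ref{lem:flip}.
\end{proof}

\section{Dynamic Network Models}

\subsection{Proof of Lemma \ref{lem:thin}}
\begin{proof}
Let $B$ be the static graph. Draw independent uniform variables $V_{ij}\in[0,1]$ and set, in lexicographic order,
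\[
A_{ij}=B_{ij}\,\1[V_{ij}\leq f_{|\tau_{ij}|}(A_{\tau_{ij}})].
\]
Given the labels and any latent points, $B_{ij}$ and $V_{ij}$ are independent of each other and of the earlier entries of $A$. Hence $A$ follows the dynamic model. A learner who sees $B$ can build $A$ and run the given estimator on it.
\end{proof}

\subsection{Proof of Theorems \ref{thm3} and \ref{thm4}}
\begin{proof}
By Lemma \ref{lem:thin}, every error bound for the SBM holds for the DSBM, and every error bound for the LSM holds for the DLSM.
\end{proof}

\section{Directed Network Models}

\subsection{Proof of Theorems \ref{thm5} and \ref{thm6}}
\begin{proof}
Both procedures for generating $A$ read the labels only through the indicators $\1[y_i=y_j]$, which are the same for $Y$ and $-Y$. Apply Lemma \ref{lem:flip}.
\end{proof}

\section{Recovery up to Sign}
All seven statements of \cite{kh} have now been proved. This appendix proves the two extensions.

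\subsection{Proof of Proposition \ref{prop:sbm}}
\begin{proof}
Condition \eqref{cond:sbm} forces $n\geq3$. Let $\Q$ be the distribution of $(Y^\ast,A,\hat Y)$ when the same algorithm is run on an Erd\H{o}s--R\'enyi graph of density $r=(p+q)/2$, drawn independently of $Y^\ast$. The event $S=\{\hat Y=\pm Y^\ast\}$ has $\Q(S)=2^{1-n}$. Put $\alpha=\P(S)$.

The likelihood ratio $L=d\P/d\Q$ is a product over pairs. Given $Y^\ast$, its factors are independent under $\Q$. The factor of a pair with edge probability $t\in\{p,q\}$ has second moment
\[
\frac{t^2}{r}+\frac{(1-t)^2}{1-r}
=1+\frac{(p-q)^2}{(p+q)(2-p-q)}
\leq1+\frac{(p-q)^2}{2q(1-q)}
\leq 2^{(n-2)/n^2},
\]
where the last step uses \eqref{cond:sbm} and $1+x\leq e^x$. Applying the Cauchy--Schwarz inequality to $\alpha=\E_\Q[L\1_S]$ and to $1-\alpha=\E_\Q[L\1_{S^c}]$ gives
\[
\frac{\alpha^2}{2^{1-n}}+\frac{(1-\alpha)^2}{1-2^{1-n}}\leq\E_\Q[L^2]\leq2^{(n-1)(n-2)/(2n)}.
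\]
The first term alone yields $\alpha^2\leq2^{-(n-1)(n+2)/(2n)}\leq2^{-n/2}$. So $\alpha\leq2^{-n/4}$, which is at most $1/2$ when $n\geq4$. When $n=3$, the display reads $\frac43+\frac83\alpha(2\alpha-1)\leq2^{1/3}$. Since $2^{1/3}<\frac43$, we again get $\alpha<1/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lsm}}
\begin{proof}
Condition \eqref{cond:lsm} forces $n\geq3$.

\emph{Coupling.} Let $\varphi_\pm$ be the densities of $N_d(\pm\mu,\sigma^2\I)$. Let $R$ be the reflection in the hyperplane $\mu^\perp$, which exchanges them. Independently for each node, draw $z_i^+\sim\varphi_+$. With probability $\min\{1,\varphi_-(z_i^+)/\varphi_+(z_i^+)\}$ set $z_i^-=z_i^+$. Otherwise set $z_i^-=Rz_i^+$ and call $i$ \emph{active}; this can happen only if $\langle z_i^+,\mu\rangle>0$. The density of $z_i^-$ is $\min\{\varphi_+,\varphi_-\}+\max\{\varphi_--\varphi_+,0\}=\varphi_-$.

For signs $a,b$, put $K_{ij}^{ab}=\exp(-\|z_i^a-z_j^b\|^2)$, and draw independent uniform variables $U_{ij}\in[0,1]$. Let $W$ denote all this randomness, which is independent of $Y^\ast$. Given $Y^\ast=Y$, the graph $A_{ij}=\1[U_{ij}\leq K_{ij}^{y_iy_j}]$ follows the LSM.

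If $i$ and $j$ are both active, then $K_{ij}^{++}=K_{ij}^{--}\geq K_{ij}^{+-}=K_{ij}^{-+}$. Join two active nodes in an auxiliary graph $H$ when $K_{ij}^{+-}<U_{ij}\leq K_{ij}^{++}$. For two active nodes, $A_{ij}=\1[y_i=y_j]$ if $ij\in H$, and otherwise $A_{ij}$ does not depend on the labels. Let $M$ be the number of edges of $H$.

\emph{Negating subsets.} Fix $W$ with $M\leq n-3$, and fix the random choices of the algorithm. Call a set of nodes \emph{free} if negating its labels never changes $A$. Each inactive node is a free singleton. If all nodes are active, then every component of $H$ is free, and there are at least three components.

So there is always a nonempty proper free set. It splits the labelings into pairs that give the same graph and are not equal up to sign. The conditional probability of success up to sign is thus at most $1/2$. Unless exactly one node is inactive, there are two disjoint nonempty free sets whose union is proper. The same argument with groups of four labelings then gives $1/4$.

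The number of inactive nodes is binomial, so it equals one with probability at most $(1-1/n)^{n-1}\leq1/2$. Writing $\varepsilon=\P(M\geq n-2)$, we obtain
\begin{equation}\label{eq:two}
\P(\hat Y\neq\pm Y^\ast)\geq\frac{1-\varepsilon}{2}
\qquad\text{and}\qquad
\P(\hat Y=\pm Y^\ast)\leq\frac14+\frac18+\varepsilon.
\end{equation}

\emph{The mean of $M$.} Given the points, the probability that $ij\in H$ is
\[
\Delta_{ij}=\tfrac12\bigl(K_{ij}^{++}+K_{ij}^{--}-K_{ij}^{+-}-K_{ij}^{-+}\bigr),
\]
because this expression vanishes when either node is inactive. Let $c=4\sigma^2+1$. Completing the square gives $\E e^{-\|x\|^2}=c^{-d/2}e^{-\|\nu\|^2/c}$ for $x\sim N_d(\nu,2\sigma^2\I)$. Hence, by \eqref{cond:lsm},
\[
\eta:=\E\Delta_{ij}=c^{-d/2}\bigl(1-e^{-4\|\mu\|^2/c}\bigr)\leq4c^{-1-d/2}\|\mu\|^2\leq\frac{1.4(n-2)}{n^2}.
\]
So $\E M=\binom n2\eta\leq0.7(n-2)$, and Markov's inequality gives $\varepsilon\leq0.7$. The first inequality in \eqref{eq:two} now proves the bound $0.15$.

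\emph{The variance of $M$.} The functions $\Phi_z(x)=(4/\pi)^{d/4}e^{-2\|x-z\|^2}$ satisfy $\langle\Phi_z,\Phi_{z'}\rangle=e^{-\|z-z'\|^2}$ in $L^2(\R^d)$. Therefore $\Delta_{ij}=\langle v_i,v_j\rangle$, where the vectors $v_i=(\Phi_{z_i^+}-\Phi_{z_i^-})/\sqrt2$ are independent, identically distributed, and of norm at most one. Their mean $\bar v$ has norm $\sqrt\eta$. Thus $D=\langle v_1,\bar v\rangle=\E[\Delta_{12}\mid v_1]$ lies in $[0,\sqrt\eta]$ and has mean $\eta$.

Two distinct pairs with a common node both belong to $H$ with probability $\E D^2\leq\eta^{3/2}$, and disjoint pairs are independent. For $n\geq10^5$ it follows that
\[
\operatorname{Var}M\leq\E M+n^3\eta^{3/2}\leq0.7n+1.7n^{3/2}\leq2n^{3/2}.
\]
Chebyshev's inequality gives $\varepsilon\leq2n^{3/2}/(0.3(n-2))^2<1/8$. The second inequality in \eqref{eq:two} now proves the bound $1/2$.
\end{proof}

\end{document}
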